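# A square-root law for prediction in abundant normal regressions with linear concentration structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an abundant regression the signal rate $h=R^2/(1-R^2)$ grows with the number $p$ of predictors. We study prediction from $n$ jointly normal cases when the precision matrix of the predictors given the response lies in a known linear space of dimension $k$. No condition is placed on the regression coefficients or on any eigenvalues. For $n\ge C\sqrt k$ we construct a predictor whose excess mean squared error, relative to the response variance, is at most $C(1+\sqrt{p/n})/(1+h)$, with $C$ absolute. Hence, when $n\ge C\sqrt k$ and $h\to\infty$, uniformly consistent prediction is possible if and only if $nh^2/p\to\infty$, just as if the precision matrix were known. When $C\sqrt k\le n\le p$ and $h\ge\sqrt{p/n}$, the rate is minimax for every connected graphical model of minimum degree at least three. The order $\sqrt k$ cannot be lowered in general. We do not show that the predictor is computable in polynomial time.

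**AMS subject classifications:** Primary 62J05; secondary 62H12, 62C20.

**Keywords and phrases:** Graphical model, inverse regression, minimax risk, negative ridge penalty, Rao–Blackwell estimator.

## 1. Introduction

Let a real response $Y$ and a vector $X$ of $p$ predictors have a nonsingular joint normal distribution, so that

$$Y=\mu_Y+\beta^T(X-\mu_X)+\epsilon, \tag{1}$$

with $\epsilon\sim N(0,\sigma_\epsilon^2)$ independent of $X$. Write $\sigma_Y^2=\operatorname{var}(Y)$, $\sigma_{XY}=\operatorname{cov}(X,Y)$, $\Sigma=\operatorname{var}(X)$ and $\Delta=\operatorname{var}(X|Y)$. The signal rate is $h=\sigma_{XY}^T\Delta^{-1}\sigma_{XY}/\sigma_Y^2$, and a sequence of regressions is abundant if $h\to\infty$. We observe $n$ independent cases and wish to predict the response $Y_N$ of a new case from its predictors $X_N$.

Cook, Forzani and Rothman (2012, 2013) proposed abundance as an alternative to sparsity of $\beta$. They concluded that, when $n<p$, restrictions are more usefully placed on $\Delta$ than on $\Sigma$. Their general bound gives consistent predictions when $p/(nh)\to0$ and $\Delta^{-1}$ is estimated consistently in a relative spectral norm. They verified the latter condition when $\Delta^{-1}$ has boundedly many nonzero off-diagonal entries and eigenvalues bounded away from zero and infinity. This leaves three questions. How weak can the restriction on $\Delta$ be? How much signal is needed? Can the eigenvalue conditions, which are doubtful for highly collinear predictors such as spectra, be dropped?

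Later work on prediction without sparsity has treated partial least squares (Cook and Forzani, 2019), minimum norm and ridge estimators (Bartlett et al., 2020; Bunea, Strimas-Mackey and Wegkamp, 2022; Tsigler and Bartlett, 2023) and other spectral methods (Zhao, 2026; Dang, Patil and Rinaldo, 2026). These guarantees depend on the spectrum of a predictor covariance matrix. Results for ill-conditioned graphical models exist, but concern graph recovery or sparse $\beta$ (Kelner et al., 2020, 2021).

In this article we assume only that $\Delta^{-1}$ belongs to a known $k$-dimensional linear space of symmetric matrices. These are the linear concentration models of Anderson (1970). They include all graphical models (Dempster, 1972), as well as precision matrices that are Toeplitz, are Kronecker sums or have tied entries. Our main result, Theorem 4.1, is that $n\ge C\sqrt k$ cases give a relative excess prediction error of order at most $(1+\sqrt{p/n})/(1+h)$, uniformly over the model. Thus of order $n^2$ covariance parameters may be unknown, and the predictors arbitrarily collinear, without changing the signal rate needed for consistency.

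The closest work on these models asks when the maximum likelihood estimator exists (Buhl, 1993; Gross and Sullivant, 2018; Bernstein, Gortler and Theran, 2026). The order $\sqrt k$ is familiar from rank bounds in semidefinite programming and matrix completion (Barvinok, 1995; Pataki, 1998; Laurent and Varvitsiotis, 2014). Those results do not bound a risk.

Our predictor has two stages. The second is ridge regression with a possibly negative penalty (Kobak, Lomond and Sanchez, 2020; Tsigler and Bartlett, 2023), and is related to the floor subtraction of Zhao (2026). The main new ingredient is the first stage, which takes the Rao–Blackwell estimator of $\Delta$ as the metric for the penalty.

## 2. Preliminaries

A predictor $\widehat Y_N$ is any measurable function of the data and $X_N$. Its risk is

$$V=\mathrm E\{\widehat Y_N-\mathrm E(Y_N|X_N)\}^2/\sigma_Y^2=\mathrm E(\widehat Y_N-Y_N)^2/\sigma_Y^2-(1+h)^{-1}. \tag{2}$$

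Unlike the criterion $D_N$ of Cook, Forzani and Rothman (2013), this includes the error in estimating $\mu_Y$. For a set $\mathcal P$ of normal distributions, $V^*(\mathcal P)=\inf_{\widehat Y_N}\sup_{\mathcal P}V$. The predictor $\bar Y$ shows that $V^*\le2$. We will use the identities

$$\Sigma=\Delta+\frac{\sigma_{XY}\sigma_{XY}^T}{\sigma_Y^2},\qquad \beta=\frac{\Delta^{-1}\sigma_{XY}}{1+h},\qquad \beta^T\Delta\beta\le\sigma_\epsilon^2=\frac{\sigma_Y^2}{1+h}. \tag{3}$$

Throughout, $\mathcal L$ is a $k$-dimensional space of symmetric $p\times p$ matrices that contains a positive definite matrix. We write $V^*(\mathcal L,h)$ for the minimax risk over all distributions with $\Delta^{-1}\in\mathcal L$ and signal rate $h$. For a graph $G$ on the predictors, $\mathcal L_G$ consists of the symmetric matrices whose off-diagonal entries vanish outside the edges. Its dimension is $p$ plus the number of edges.

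The smallest and largest eigenvalues of a matrix are $\varphi_{\min}$ and $\varphi_{\max}$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the norm of the inner product $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and the constants implied by $\asymp$ are absolute. Proofs are in the appendices.

## 3. Restrictions on the covariance matrices

### 3.1. $\Sigma$ known

The first bound is of a standard kind (see Dicker, 2012) and is included for comparison.

**Proposition 3.1.** *Let $n<p$, and let $\mathcal P$ consist of the distributions with a given $\Sigma$ and signal rate $h$. Then $V^*(\mathcal P)\ge(1-n/p)h/(1+h)$.*

No restriction on $\Sigma$ alone can therefore give consistency when $n\le p/2$, however abundant the regression.

### 3.2. $\Delta$ in a linear space

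**Proposition 3.2.** *Let $p>2n$. There is a linear space $\mathcal M$ of dimension $2n+2$ such that, for every $h\ge1$, the minimax risk over distributions with $\Delta\in\mathcal M$ and signal rate $h$ is at least $c$.*

A linear model for $\Delta$ itself may thus require a number of cases proportional to its dimension.

### 3.3. $\Delta$ known

**Proposition 3.3.** *Let $n\le p$ and $h\le M\sqrt{p/n}$. If $\mathcal P$ consists of the distributions with a given $\Delta$ and signal rate $h$, then*

$$V^*(\mathcal P)\ge\{1+CM^2(1+M)^2\}^{-1}-(1+h)^{-1}.$$

In an abundant regression the condition $nh^2/p\to\infty$ is therefore necessary, whatever is assumed about $\Delta$. The same scale occurs in high-dimensional discriminant analysis (Fan and Fan, 2008).

## 4. Linear models for $\Delta^{-1}$

Orthonormal contrasts turn the data into $n-1$ independent cases with mean zero, which are independent of $(\bar Y,\bar X)$. Let $m=2\lfloor(n-2)/4\rfloor$. We use $m+1$ of these cases to estimate $\Delta$ and another $m$ to estimate $\beta$.

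### 4.1. Estimating $\Delta$

In the first batch, regress $X$ on $Y$ through the origin, with slope vector $\widehat\gamma$. Orthonormal combinations of the cases that are orthogonal to the response vector give independent residual vectors $e_1,\ldots,e_m\sim N_p(0,\Delta)$. They are independent of $\widehat\gamma$.

Let $S=m^{-1}\sum_ie_ie_i^T$. The orthogonal projection $P_{\mathcal L}S$ of $S$ onto $\mathcal L$ is sufficient when $\Delta^{-1}\in\mathcal L$. Hence

$$\widetilde\Delta=\mathrm E(S\mid P_{\mathcal L}S) \tag{4}$$

is a statistic, and the expectation can be evaluated under any fixed member of the model. Let

$$L=\operatorname{tr}(\Delta^{-1}\widetilde\Delta)-\log\det(\Delta^{-1}\widetilde\Delta)-p.$$

**Proposition 4.1.** *Assume model (1), $\Delta^{-1}\in\mathcal L$ and $n\ge C\sqrt k$. Then $\widetilde\Delta$ is positive definite almost surely, and*

*(a) $\mathrm E(b^T\widetilde\Delta b)^2\le3(b^T\Delta b)^2$ for every fixed $b\in\mathbb R^p$;*

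*(b) $\mathrm E\exp\{mL/(192k)\}\le C$.*

The two parts play different roles. By (b), $\widetilde\Delta$ substantially underestimates $\Delta$ in only about $k/n$ directions. The second batch can fit that many directions without regularization if $k/n\le cn$, and this is the source of the square root.

Part (b) alone would allow $\beta^T\widetilde\Delta\beta$ to be too large by a factor of $k/n$, so that the true coefficient vector would be penalized too heavily. Part (a), which comes from unbiasedness, rules this out.

### 4.2. Estimating $\beta$

Let $F\in\mathbb R^{m\times p}$ and $y\in\mathbb R^m$ hold the predictors and responses of the second batch. Put $K=F\widetilde\Delta^{-1}F^T$ and $t=m+\sqrt{mp}-\varphi_{\min}(K)$, and define

$$\widehat\beta=\widetilde\Delta^{-1}F^T(K+tI_m)^{-1}y,\qquad \widehat Y_N=\bar Y+\widehat\beta^T(X_N-\bar X). \tag{5}$$

For $t\ne0$ this is the generalized ridge estimator $(F^TF+t\widetilde\Delta)^{-1}F^Ty$. The penalty $t$ may be negative. No tuning or knowledge of $h$ is required.

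**Theorem 4.1.** *There are absolute constants $C_1$ and $C$ with the following property. Assume model (1), $\Delta^{-1}\in\mathcal L$ and $n\ge C_1\sqrt k$. Then the predictor (5) satisfies*

$$V\le C\,\frac{1+\sqrt{p/n}}{1+h}.$$

The bound depends on the distribution only through $h$, and it does not require $\widetilde\Delta$ to be consistent in spectral norm. If $h\ge cp$ and $p\ge n$, it gives $V=O\{(np)^{-1/2}\}$. Together with Proposition 3.3, it determines when consistency is possible.

**Corollary 4.1.** *Along any sequence of problems with $n\ge C_1\sqrt k$ and $h\to\infty$, we have $V^*(\mathcal L,h)\to0$ if and only if $nh^2/p\to\infty$.*

For example, take $p\asymp n^{3/2}$ and any known graph of average degree $o(n^{1/2})$. Uniformly consistent prediction in abundant regressions is then possible exactly when $h/n^{1/4}\to\infty$. The condition $p/(nh)\to0$ would require $h/n^{1/2}\to\infty$.

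### 4.3. Models with $k<p$

When $k$ is small, a preliminary reduction can help. Let the columns of $B$ be a basis of $\{A\widehat\gamma:A\in\mathcal L\}$. Apply (5) to the predictors $B^TX$, using $B^T\widetilde\Delta B$ in place of $\widetilde\Delta$ and the rank of $B$ in place of $p$.

**Proposition 4.2.** *Under the conditions of Theorem 4.1, this predictor satisfies*

$$V\le C\,\frac{1+\sqrt{k/n}}{1+h}\left\{1+\frac p{n(1+h)}\right\}.$$

## 5. Optimality

Recall that a minor of a graph is obtained by deleting vertices and by deleting or contracting edges.

**Proposition 5.1.** *Let $h\ge1$.*

*(a) If a star with $q\ge n/4$ leaves is a minor of $G$, then $V^*(\mathcal L_G,h)\ge c\min\{1,\sqrt{q/n}/h\}$.*

*(b) If the complete graph on $2n$ vertices is a minor of $G$, then $V^*(\mathcal L_G,h)\ge1/4$.*

In the example behind (a), the center of the star measures $Y$ with error, and each leaf carries a little information about that error. The leaves raise $h$ by a factor of order $\sqrt{q/n}$, but $n$ cases are too few to exploit them.

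Every connected graph of minimum degree at least three has a spanning tree with at least $p/4+2$ leaves (Kleitman and West, 1991). Contracting the interior of that tree gives a star. The rate in Theorem 4.1 is therefore attained by each such graph.

**Corollary 5.1.** *Let $G$ be connected with minimum degree at least three, and let $k=\dim\mathcal L_G$. If $C_1\sqrt k\le n\le p$ and $h\ge1$, then*

$$V^*(\mathcal L_G,h)\asymp\min\{1,\sqrt{p/n}/h\}.$$

The worst case over general linear models changes when $k$ is of order $n^2$.

**Corollary 5.2.** *Let $V_k$ be the supremum of $V^*(\mathcal L,h)$ over spaces of dimension at most $k$.*

*(a) If $C_1\sqrt k\le n\le\min(k,p)$ and $h\ge p/n$, then $V_k\asymp\sqrt{\min(k,p)/n}\,/h$.*

*(b) If $k\ge4n^2$, $p\ge2n$ and $h\ge1$, then $V_k\ge1/4$.*

Bounded degree does not remove the need for order $\sqrt k$ cases. Replace each vertex of the complete graph on $2n$ vertices by a path with one vertex for each incident edge. The resulting graph has maximum degree at most three and $k\le10n^2$, and Proposition 5.1(b) applies to it. Yet its maximum likelihood estimator exists with four residual degrees of freedom (Gross and Sullivant, 2018).

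## 6. Discussion

These results support the recommendation of Cook, Forzani and Rothman (2013) to restrict the conditional distribution of the predictors, and show that the form of the restriction matters. Before a strong signal can ensure good predictions, order $p$ cases are needed if only $\Sigma$ is restricted. Order $\min(k,p)$ cases can be needed under a $k$-dimensional linear model for $\Delta$. Order $\sqrt k$ cases always suffice under a $k$-dimensional linear model for $\Delta^{-1}$.

There are several limitations. The space $\mathcal L$ must be known, whereas the sparse estimator of Cook, Forzani and Rothman (2013) selects its own graph. Normality is essential to our use of sufficiency. The condition $n\ge C_1\sqrt k$ has the best order in terms of $k$, but particular models may need fewer cases, and we have not tried to make the constants small.

Computation is also open in general. For a decomposable graph, successive regressions along a perfect ordering show that the maximum likelihood estimator of $\Delta$ is unbiased, so by completeness it equals (4). For other models (4) is an integral over an intersection of quadrics, and we give no efficient algorithm for it.

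## Appendix A: Preliminary results

A standard normal matrix has independent $N(0,1)$ entries. For a space $\mathcal A$ of symmetric $p\times p$ matrices and a matrix $Z$ with $p$ columns, let $\Gamma_{\mathcal A}(Z)$ be the positive semidefinite operator on $\mathcal A$ with quadratic form $A\mapsto\|ZA\|_F^2$. It is additive over the rows of $Z$.

**Lemma A.1.** *Let $\dim\mathcal A=k$, and let $Z$ be an $m\times p$ standard normal matrix with $m\ge C\sqrt k$. Then*

$$\mathrm E\{\det\Gamma_{\mathcal A}(Z)\}^{-1/(8k)}\le Cm^{-1/8}.$$

*Proof.* **Step 1.** Let $\mathcal B$ be a space of dimension $d\ge1$, and let $Z$ have $s=\lceil4\sqrt d\rceil$ rows. We show that the expected number of eigenvalues of $\Gamma_{\mathcal B}(Z)$ that are at least $\sqrt d$ is at least $d/128$.

Take an orthonormal basis $B_1,\ldots,B_d$ and put $U=\sum_jB_j^2$, so that $\operatorname{tr}U=d$. Let $P$ project onto the leading $a=\lfloor\sqrt d/2\rfloor$ eigenvectors of $U$, and let $Q=I_p-P$. Then

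$$\|QUQ\|\le d/(a+1)\le2\sqrt d.$$

The map $B\mapsto PBP$ is an orthogonal projection of rank at most $a^2$, so $\sum_j\|PB_jP\|_F^2\le d/4$. Symmetry of $B_j$ gives $1\le\|PB_jP\|_F^2+2\|B_jQ\|_F^2$. Summing over $j$ yields

$$\operatorname{tr}(QUQ)\ge3d/8.$$

Let $\Gamma'\le\Gamma_{\mathcal B}(Z)$ have quadratic form $\|ZBQ\|_F^2$. Its entries are $\sum_iz_i^TB_jQB_lz_i$, where the $z_i^T$ are the rows of $Z$. We have $\mathrm E\operatorname{tr}\Gamma'\ge3sd/8$ and $\mathrm E\Gamma'\le sI$. Adding the variances of the entries gives

$$\mathrm E\operatorname{tr}(\Gamma'^2)\le s^2d+2s\sum_{j,l}\|B_jQB_l\|_F^2=s^2d+2s\operatorname{tr}\{(QUQ)^2\}\le2s^2d.$$

A uniformly chosen eigenvalue $\zeta$ of $\Gamma'/s$ therefore has $\mathrm E\zeta\ge3/8$ and $\mathrm E\zeta^2\le2$. By the Cauchy–Schwarz inequality, $\Pr(\zeta\ge1/4)\ge1/128$. Since $s/4\ge\sqrt d$, the claim follows.

**Step 2.** Start with $\mathcal B_0=\mathcal A$ and an infinite sequence of independent rows. Given $\mathcal B_i$ of dimension $d_i>0$, let $Z_i$ consist of the next $\lceil4\sqrt{d_i}\rceil$ rows. Let $\mathcal B_{i+1}$ be spanned by the eigenvectors of $\Gamma_{\mathcal B_i}(Z_i)$ with eigenvalues below $\sqrt{d_i}$.

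Step 1 gives $\mathrm Ed_i\le k(127/128)^i$. The process therefore stops almost surely, and the expected number of rows used is at most $5\sum_i(\mathrm Ed_i)^{1/2}\le C\sqrt k$.

For a positive semidefinite block matrix $H$ and $v>0$, a Schur complement shows that

$$\det\begin{pmatrix}vI_j+H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix}\ge v^j\det H_{22}.$$

The operator $\Gamma_{\mathcal B_i}(Z_i)$ dominates $\sqrt{d_i}$ times the projection onto the orthogonal complement of $\mathcal B_{i+1}$ in $\mathcal B_i$. Hence

$$\det\Gamma_{\mathcal B_i}(Z_i,Z_{i+1},\ldots)\ge d_i^{(d_i-d_{i+1})/2}\det\Gamma_{\mathcal B_{i+1}}(Z_{i+1},\ldots).$$

The product of these factors is at least $(k!)^{1/2}\ge(k/e)^{k/2}$. By Markov's inequality, there is an integer $m_0\le C\sqrt k$ such that $m_0$ rows give $(\det\Gamma_{\mathcal A})^{1/k}\ge\sqrt{k/e}$ with probability at least $1/2$.

**Step 3.** For $m\ge m_0$, form $\lfloor m/m_0\rfloor$ disjoint blocks of $m_0$ rows. With probability at least $1/2$, half or more of the blocks satisfy the last inequality. Minkowski's determinant inequality then gives $(\det\Gamma_{\mathcal A})^{1/k}\ge cm$. Thus $\mathrm E(\det\Gamma_{\mathcal A})^{1/(2k)}\ge c\sqrt m$.

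For a nonzero polynomial $g$ of degree at most $D$ in standard normal variables, Carbery and Wright (2001, Theorem 8) give

$$\Pr\{|g|^{1/D}\le u\,\mathrm E|g|^{1/D}\}\le Cu,\qquad u>0.$$

With $g=\det\Gamma_{\mathcal A}$ and $D=2k$, this yields $\Pr\{(\det\Gamma_{\mathcal A})^{1/(2k)}\le u\sqrt m\}\le Cu$. Integrating this bound completes the proof. □

The next lemma uses the random rotation of two Gaussian copies, a device of Maurey and Pisier (Pisier, 1986).

**Lemma A.2.** *Under the conditions of Lemma A.1, let $A_1,\ldots,A_k$ be an orthonormal basis of $\mathcal A$, and let $T(Z)\in\mathbb R^k$ have coordinates $\operatorname{tr}(ZA_jZ^T)$. Then $T=T(Z)$ has a density $f_m$, and*

$$\Pr\{\sqrt m\,f_m(T)^{1/k}>u\}\le Cu^{-1/8},\qquad u\ge1.$$

*Proof.* Represent $Z$ as $Z_0\cos\theta+Z_1\sin\theta$, where $Z_0$ and $Z_1$ are standard normal, $\theta$ is uniform on $[0,2\pi]$, and all three are independent. The matrix $\Gamma_0=(\langle Z_0A_j,Z_0A_l\rangle)$ is nonsingular almost surely by Lemma A.1. The matrices

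$$E_l=\sum_jZ_0A_j(\Gamma_0^{-1/2})_{jl},\qquad l=1,\ldots,k,$$

are orthonormal. Decompose $Z_1=\sum_l\xi_lE_l+Z_1^\perp$ orthogonally.

Given $(Z_0,Z_1^\perp,\theta)$, the vector $\xi$ is $N_k(0,I_k)$ and $\xi\mapsto T$ is a polynomial map of degree at most two. Let $J$ be the absolute value of its Jacobian determinant. By Bézout's theorem, each point has at most $2^k$ preimages at which $J\ne0$. The change of variables formula then gives, for every Borel set $\mathcal E$,

$$\mathrm E\{J\,1(T\in\mathcal E)\}\le2^k(2\pi)^{-k/2}\operatorname{vol}(\mathcal E)\le\operatorname{vol}(\mathcal E). \tag{6}$$

With $H=(\langle Z_1A_j,Z_0A_l\rangle)$, the Jacobian matrix is $2\sin\theta\,(\Gamma_0\cos\theta+H\sin\theta)\Gamma_0^{-1/2}$. Therefore

$$J=|2\sin\theta|^k(\det\Gamma_0)^{1/2}\prod_{j=1}^k|\cos\theta+\mu_j\sin\theta|,$$

where the eigenvalues $\mu_j\in\mathbb C$ of $H\Gamma_0^{-1}$ do not depend on $\theta$. Taking real parts shows that $|\cos\theta+\mu_j\sin\theta|\ge|\cos(\theta-\theta_j)|$ for some $\theta_j$.

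Integrate first over $\theta$, using Hölder's inequality with exponents $2,2k,\ldots,2k$ and the integrability of $|\cos\theta|^{-1/2}$. Lemma A.1 then gives

$$\mathrm EJ^{-1/(4k)}\le Cm^{-1/8}. \tag{7}$$

In particular $J>0$ almost surely, so (6) implies that $T$ has a density. The set $\mathcal E=\{f_m>(u/\sqrt m)^k\}$ has volume at most $(\sqrt m/u)^k$. With $j_0=(m/u)^{k/2}$, (6) and (7) give

$$\Pr(T\in\mathcal E)\le\Pr(J<j_0)+\operatorname{vol}(\mathcal E)/j_0\le Cu^{-1/8}+u^{-k/2}.\qquad\square$$

The proof of the following lemma separates large from small eigenvalues, as in Bartlett et al. (2020) and Tsigler and Bartlett (2023).

**Lemma A.3.** *Let $F$ have $m\ge16$ independent $N_p(0,\Psi)$ rows, and let $y=Fb+\varepsilon$ with $\varepsilon\sim N_m(0,\sigma^2I_m)$ independent of $F$. Suppose that at most $\lfloor m/4\rfloor$ eigenvalues of $\Psi$ exceed $\Lambda\ge1$. Put $\lambda=m+\sqrt{mp}$, $K=FF^T$, $M=K+\{\lambda-\varphi_{\min}(K)\}I_m$ and $\widehat b=F^TM^{-1}y$. Then*

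$$\mathrm E\|\Psi^{1/2}(\widehat b-b)\|^2\le C\Lambda^3\{\sigma^2+(\lambda/m)\|b\|^2\}.$$

*Proof.* Take $\Psi$ diagonal. Let subscript 1 refer to the coordinates with variance above $\Lambda$, and subscript 2 to the others. Terms for an empty group are omitted. Write $F_i=Z_i\Psi_i^{1/2}$, $K_i=F_iF_i^T$ and $M=K_1+R$.

Since $K_1$ is singular and positive semidefinite, $\varphi_{\min}(K_2)\le\varphi_{\min}(K)\le\varphi_{\max}(K_2)$. Consequently

$$M\ge\lambda I_m,\qquad \|R\|\le\rho\lambda,\qquad\text{where }\rho=1+2\|K_2-\operatorname{tr}(\Psi_2)I_m\|/\lambda.$$

It follows that $\|M^{-1}F_1\|^2=\|M^{-1}(M-R)M^{-1}\|\le2\rho/\lambda$. With $\alpha=M^{-1}y$ and $u=F_2b_2+\varepsilon$, we obtain

$$\lambda^2\|\alpha\|^2\le4\rho\lambda\|b\|^2+2\|u\|^2. \tag{8}$$

Also $F_1(\widehat b_1-b_1)=u-R\alpha$ and $\Psi_2^{1/2}\widehat b_2=\Psi_2Z_2^T\alpha$. Writing $\omega=1/\varphi_{\min}(Z_1^TZ_1)$, we have

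$$\|\Psi^{1/2}(\widehat b-b)\|^2\le2\omega(\|u\|^2+\rho^2\lambda^2\|\alpha\|^2)+2\Lambda^2\|Z_2\|^2\|\alpha\|^2+2\Lambda\|b\|^2. \tag{9}$$

We claim that each of

$$\frac\rho\Lambda,\qquad \frac{m\|Z_2\|^2}{\lambda^2},\qquad m\omega,\qquad \frac{\|u\|^2}{m(\sigma^2+\Lambda\|b\|^2)}$$

has fourth moment at most $C$.

For a fixed unit vector $v$, Laurent and Massart (2000, Lemma 1) give

$$\Pr\{|v^TK_2v-\operatorname{tr}\Psi_2|>2\Lambda(\sqrt{px}+x)\}\le2e^{-x}.$$

A union bound over a $1/4$-net of at most $9^m$ unit vectors proves the claim for $\rho$. The same argument for $Z_2Z_2^T$ proves it for $\|Z_2\|^2$, since $\lambda^2/m\ge m+p$. A standard normal matrix with $m\ge16$ rows and at most $m/4$ columns satisfies $\Pr(m\omega\ge16x^2)\le x^{-3m/4}$ for $x\ge1$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4), which proves the claim for $\omega$. Finally, $u$ has independent centered normal coordinates with variance at most $\sigma^2+\Lambda\|b\|^2$.

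After (8) is substituted into (9), each term contains at most four of these random factors. Hölder's inequality gives the result. □

**Lemma A.4.** *Let $w=(w_1,\ldots,w_n,w_N)^T$ be standard normal, and let $b$ be uniform on $\{\pm\sqrt{\eta/q}\}^q$ and independent of $w$. Put $x_i=bw_i+\xi_i$ for $i=1,\ldots,n,N$, and $x_0=sw_N+\xi_0$, with independent standard normal errors. Any estimator of $w_N$ based on $w_1,\ldots,w_n$ and all the $x_i$ has mean squared error at least $(1+s^2+\mathcal I)^{-1}$. Here*

$$\mathcal I=C_0(\eta^2n/q)(1+\eta n/q)^2,$$

*and $C_0\ge1$ is absolute.*

*Proof.* Let $a^2=\eta/q$. Given $w$, the $q$ columns of the matrix with rows $x_1^T,\ldots,x_n^T,x_N^T$ are independent. Each has density $\exp(-a^2\|w\|^2/2)\cosh(aw^Tz)$ relative to the standard normal law of $z$.

The score for $w_N$ is $az_N\tanh(aw^Tz)-a^2w_N$. Its conditional variance is at most

$$a^4\mathrm E\{z_N^2(w^Tz)^2\mid w\}\le3a^4\|w\|^2(1+a^2\|w\|^2)^2.$$

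Summing over columns and averaging over $w$ gives at most $\mathcal I$. The observation $x_0$ contributes information $s^2$, and the prior on $w_N$ contributes 1. The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error below by the reciprocal of the total. We apply it given $w_1,\ldots,w_n$ and then use Jensen's inequality. □

The last lemma contracts edges by giving them large weights, a device used for graph eigenvalues by Colin de Verdière (1998).

**Lemma A.5.** *Let $H$ be a minor of $G$. Consider a compactly supported prior on regressions with graph $H$, zero means, $\sigma_Y=1$ and signal rate $h$. Its Bayes risk is at most $V^*(\mathcal L_G,h)$.*

*Proof.* Represent the vertices of $H$ by disjoint connected vertex sets of $G$, with an edge between two sets whenever the corresponding vertices are adjacent. Let the columns of $U$ be the indicators of these sets.

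Let $A_0\in\mathcal L_G$ be the sum of the Laplacians of spanning trees of the sets and the identity on all unused vertices. It is positive semidefinite with kernel $\operatorname{span}(U)$. Choose $U_0$ so that $(U,U_0)$ is invertible and $U_0^TA_0U_0=I$.

Every $\Omega\in\mathcal L_H$ equals $U^TAU$ for some $A\in\mathcal L_G$ depending linearly on $\Omega$. To the regression with conditional precision $\Omega$ and covariance vector $\gamma$, associate

$$\Delta_t^{-1}=A+t^2A_0,\qquad \sigma_{XY}=U\gamma.$$

Write $X=UX'+t^{-1}U_0X''$. Given $Y$, the vector $(X',X'')$ has mean $(\gamma Y,0)$ and precision matrix

$$\begin{pmatrix}\Omega&t^{-1}U^TAU_0\\t^{-1}U_0^TAU&I+t^{-2}U_0^TAU_0\end{pmatrix}.$$

As $t\to\infty$ this converges to $\operatorname{diag}(\Omega,I)$, uniformly on the support of the prior. For large $t$ we thus have a prior on regressions with graph $G$ and signal rate exactly $\gamma^T\Omega\gamma=h$.

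In the new coordinates, let $g_t(o,y)$ be the joint density of the observed variables $o$ and of $Y_N$, averaged over the prior. It converges pointwise to the corresponding density $g$ for the original problem augmented by independent noise. For each $o$,

$$\liminf_{t\to\infty}\min_a\int(y-a)^2g_t(o,y)\,dy\ge\min_a\int(y-a)^2g(o,y)\,dy.$$

To see this, apply Fatou's lemma along subsequences on which the minimizers converge in $[-\infty,\infty]$. A second application of Fatou's lemma, now in $o$, together with (2) completes the proof. □

## Appendix B: Proofs

All priors below have zero means and $\sigma_Y=1$.

*Proof of Proposition 3.1.* Transform so that $\Sigma=I_p$, and take $\beta$ uniform on the sphere with squared radius $h/(1+h)$. Let $\beta_\perp$ be its component orthogonal to $X_1,\ldots,X_n$. The posterior given the data and $X_N$ is invariant under reversing the sign of $\beta_\perp$. The Bayes risk is therefore at least $\mathrm E(\beta_\perp^TX_N)^2=(1-n/p)h/(1+h)$. □

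*Proof of Proposition 3.2.* Let $Y$, $\xi$ and $Z\in\mathbb R^{p-1}$ be independent and standard normal. Put

$$X=(Y+b^TZ+h^{-1/2}\xi,\ Z^T)^T,$$

where $b$ is uniform on the unit sphere of the first $2n$ coordinates. Then

$$\Delta=\begin{pmatrix}1+h^{-1}&b^T\\b&I_{p-1}\end{pmatrix}$$

lies in a fixed space of dimension $2n+2$. The signal rate is $h$, and $\mathrm E(Y|X)=h(X^{(1)}-b^TZ)/(1+h)$, where $X^{(1)}$ is the first predictor.

Within the first $2n$ coordinates, let $b_\perp$ be the component of $b$ orthogonal to $Z_1,\ldots,Z_n$, and put $\tau=b_\perp^TZ_N$. Since $\|b_\perp\|^2\sim\mathrm{Beta}(n/2,n/2)$, the event $1/2\le|\tau|\le1$ has probability at least $c$.

Reveal $b$ up to the sign of $b_\perp$. The only information about this sign is one observation of $\tau$ with normal error of variance $1+h^{-1}$. On the stated event, any guess of the sign is wrong with probability at least $\Pr\{N(0,1)>1\}$, while the two possible values of $\mathrm E(Y_N|X_N)$ differ by at least $1/2$. Hence the Bayes risk is at least $c$. □

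*Proof of Proposition 3.3.* Transform so that $\Delta=I_p$. Apply Lemma A.4 with $Y_i=w_i$, $X_i=x_i$, $q=p$, $\eta=h$ and $s=0$. The assumptions give $\mathcal I\le C_0M^2(1+M)^2$, and (2) gives the result. □

*Proof of Proposition 4.1.* Jensen's inequality gives

$$\mathrm E(b^T\widetilde\Delta b)^2\le\mathrm E(b^TSb)^2=(1+2/m)(b^T\Delta b)^2,$$

which proves (a). For (b) we use a relative entropy argument of the kind used for conditional limit theorems by Csiszár (1984).

Let $Z$ have rows $e_i^T\Delta^{-1/2}$, and define $T$ as in Lemma A.2 for $\mathcal A=\Delta^{1/2}\mathcal L\Delta^{1/2}$. Then $T$ and $P_{\mathcal L}S$ generate the same $\sigma$-field. Split $Z$ into halves $Z'$ and $Z''$ with $\ell=m/2$ rows each. By exchangeability,

$$W:=\Delta^{-1/2}\widetilde\Delta\Delta^{-1/2}=\mathrm E(Z'^TZ'/\ell\mid T).$$

Given $T$, the matrix $Z'$ has density $f_\ell\{T-T(z')\}/f_m(T)$ relative to its unconditional law. Its relative entropy with respect to that law is therefore $\mathrm E(\iota\mid T)$, where

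$$\iota=\log f_\ell\{T(Z'')\}-\log f_m(T).$$

For any positive definite $U$, the relative entropy with respect to independent $N_p(0,U)$ rows is nonnegative. It follows that

$$\mathrm E(\iota\mid T)\ge(\ell/2)\{\operatorname{tr}W-\operatorname{tr}(U^{-1}W)-\log\det U\}.$$

Taking $U=W+\delta I_p$ and letting $\delta\downarrow0$ yields

$$mL/4\le\mathrm E(\iota\mid T), \tag{10}$$

where $L=\infty$ if $W$ is singular.

To bound $\iota$, let $g$ be the probability density on $\mathbb R^k$ proportional to $\{1+\|x-\mathrm ET\|^2/(mk)\}^{-k}$. The integral of $(1+\|x\|^2)^{-k}$ is at most twice the volume of the unit ball, and hence at most $(C/k)^{k/2}$. Thus

$$\{\sqrt\ell\,g(x)^{1/k}\}^{-1}\le C\{1+\|x-\mathrm ET\|^2/(mk)\}.$$

Write $e^{\iota/k}=R_1R_2R_3$, where

$$R_1=\sqrt\ell\,f_\ell\{T(Z'')\}^{1/k},\qquad R_2=\{g(T)/f_m(T)\}^{1/k},\qquad R_3=\{\sqrt\ell\,g(T)^{1/k}\}^{-1}.$$

Lemma A.2 gives $\mathrm ER_1^{1/16}\le C$. We have $\mathrm ER_2^k\le1$ because $g$ is a density, and $\mathrm ER_3\le C$ because $\mathrm E\|T-\mathrm ET\|^2=2mk$. By Hölder's inequality, $\mathrm Ee^{\iota/(48k)}\le C$.

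Part (b) now follows from (10) and Jensen's inequality. In particular $L<\infty$ almost surely, so $\widetilde\Delta$ is positive definite. □

*Proof of Theorem 4.1.* Let $r=\lfloor m/4\rfloor$ and $\Lambda=\exp(1+L/r)$. Choose $C_1$ large enough that Proposition 4.1 applies, $m\ge\max(16,n/3)$ and $6/r\le m/(192k)$. Then $\mathrm E\Lambda^6\le C$.

The loss $L$ is the sum of the nonnegative terms $x-1-\log x$ over the eigenvalues $x$ of $\Delta^{-1}\widetilde\Delta$. Each eigenvalue below $1/\Lambda$ contributes more than $L/r$, so there are at most $r-1$ of them. Equivalently, at most $r-1$ eigenvalues of $\widetilde\Delta^{-1/2}\Delta\widetilde\Delta^{-1/2}$ exceed $\Lambda$. Since $\Sigma-\Delta$ has rank at most one, at most $r$ eigenvalues of $\Psi=\widetilde\Delta^{-1/2}\Sigma\widetilde\Delta^{-1/2}$ exceed $\Lambda$.

Condition on the first batch and apply Lemma A.3 to $F\widetilde\Delta^{-1/2}$, with $b=\widetilde\Delta^{1/2}\beta$. The estimator in that lemma is $\widetilde\Delta^{1/2}\widehat\beta$. Hence

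$$\mathrm E\|\Sigma^{1/2}(\widehat\beta-\beta)\|^2\le C\,\mathrm E\big[\Lambda^3\{\sigma_\epsilon^2+(1+\sqrt{p/m})\,\beta^T\widetilde\Delta\beta\}\big]\le C(1+\sqrt{p/n})\,\sigma_\epsilon^2.$$

The last step uses the Cauchy–Schwarz inequality, Proposition 4.1(a) and (3).

Finally, $\widehat Y_N-\mathrm E(Y_N|X_N)=\bar\epsilon+(\widehat\beta-\beta)^T(X_N-\bar X)$, where $\bar\epsilon$, $\widehat\beta$ and $X_N-\bar X$ are independent. Therefore

$$\sigma_Y^2V=\sigma_\epsilon^2/n+(1+1/n)\,\mathrm E\|\Sigma^{1/2}(\widehat\beta-\beta)\|^2,$$

and the theorem follows from $\sigma_\epsilon^2=\sigma_Y^2/(1+h)$. □

*Proof of Corollary 4.1.* Sufficiency follows from Theorem 4.1. If $nh^2/p$ is bounded along a subsequence, then eventually $p\ge n$ on that subsequence. Proposition 3.3, applied to any $\Delta$ in the model, bounds the risk away from zero there. □

*Proof of Proposition 4.2.* Condition on $\widehat\gamma$, which does not change the law of $\widetilde\Delta$. The regression of $Y$ on $B^TX$ is normal, with at most $k$ predictors and conditional covariance $B^T\Delta B$. Let $\sigma_B^2$ be its error variance.

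The matrix $B^T(\widetilde\Delta-\Delta/\Lambda)B$ has no more negative eigenvalues than $\widetilde\Delta-\Delta/\Lambda$, and Proposition 4.1(a) applies to every vector in $\operatorname{span}(B)$. The proof of Theorem 4.1 therefore gives

$$\mathrm E\{(\widehat Y_N-Y_N)^2\mid\widehat\gamma\}\le C(1+\sqrt{k/n})\,\sigma_B^2.$$

The vector $b=\sigma_Y^2\Delta^{-1}\widehat\gamma/(1+h)$ belongs to $\operatorname{span}(B)$ and has mean $\beta$. Also $\operatorname{var}(\widehat\gamma)=\Delta/\{(m-1)\sigma_Y^2\}$ and $\operatorname{tr}(\Delta^{-1}\Sigma)=p+h$. Hence

$$\mathrm E\sigma_B^2\le\sigma_\epsilon^2+\mathrm E\|\Sigma^{1/2}(b-\beta)\|^2=\frac{\sigma_Y^2}{1+h}\left\{1+\frac{p+h}{(m-1)(1+h)}\right\}.$$

The two displays and (2) give the result. □

*Proof of Proposition 5.1.* By Lemma A.5, it suffices to bound a Bayes risk for the star and for the complete graph. Part (b) follows from the prior in the proof of Proposition 3.1, with $2n$ predictors.

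For (a), take $b$ as in Lemma A.4. Let the center be $Y+sw$ and the vector of leaves be $bw+\xi$, where $Y$, $w$ and $\xi$ are independent and standard normal. Then

$$\Delta^{-1}=\begin{pmatrix}(1+\eta)/s^2&-b^T/s\\-b/s&I_q\end{pmatrix},\qquad \sigma_{XY}=(1,0,\ldots,0)^T. \tag{11}$$

The graph is a star, and the choice $s^2=(1+\eta)/h$ gives signal rate $h$.

Put $\delta=1/(16C_0)$ and $\eta=\delta\sqrt{q/n}$. Since $q\ge n/4$, we have $\eta\ge\delta/2$ and $\eta n/q\le1$. Thus $\mathcal I\le\delta/4\le\min(1,\eta/2)$.

The training cases amount to the pairs $(w_i,x_i)$ of Lemma A.4, together with independent variables $Y_i$. For the new case the center is $x_0$, and $Y_N=x_0-sw_N$. By that lemma and (2), the Bayes risk is at least

$$\frac{s^2}{1+s^2+\mathcal I}-\frac{s^2}{1+s^2+\eta}\ge\frac{s^2}{2+s^2}\cdot\frac{\eta}{4(1+\eta)}\ge c\min\{1,\sqrt{q/n}/h\},$$

where we used $\eta/h\le s^2\le1+\eta$. □

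*Proof of Corollaries 5.1 and 5.2.* Corollary 5.1 follows from Theorem 4.1, the bound $V^*\le2$, and Proposition 5.1(a) with $q\ge p/4$.

The upper bound in Corollary 5.2(a) follows from Theorem 4.1 if $k\ge p$, and from Proposition 4.2 otherwise. For the lower bound, use (11) with $q=\min(k,p)-2$ and append independent standard normal predictors. The resulting precision matrices lie in a space of dimension $q+2\le k$. The assumptions give $q\ge n/4$, $q\asymp\min(k,p)$ and $\sqrt{q/n}\le h$, so the last display gives the stated order.

For (b), use the prior of Proposition 3.1 on $2n$ predictors and again append independent standard normal predictors. The precision matrices lie in a space of dimension at most $n(2n+1)+1\le4n^2$, and the Bayes risk is at least $1/4$. □
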